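# A Short Proof of the Liu–Müller Rates for Derivatives of Sparsely Observed Functions, Away from the Boundary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Müller (2009) gave uniform convergence rates, with fourth order bias, for local polynomial estimates of the derivatives of the mean and covariance of sparsely observed random functions. Their proof expands the explicit solution of an asymptotically singular linear system. We obtain the same rates, for the same estimators and bandwidths, without solving this system. The normal equations force four derivatives of one weighted residual to be small, and the rates then follow from the quotient rule. The result holds away from the boundary of the sampling interval, under kernel moment and regularity conditions that the original argument leaves implicit. Two examples show that the printed statement is false if either the boundary restriction or the fourth order moment conditions are omitted. We also deduce the rate for derivatives of eigenfunctions with simple eigenvalues and, given a consistent estimate of the error variance, the consistency of predicted derivative trajectories.

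KEY WORDS: Eigenfunction, Functional Data Analysis, Higher Order Kernel, Local Polynomial, Uniform Convergence.

## 1. INTRODUCTION

Our aim is a simple proof of the theorem that underlies derivative estimation for sparse functional data. When each curve is measured only a few times, Liu and Müller (2009), henceforth LM, pool the sample and use local polynomials to estimate the derivative $\mu'$ of the mean and the partial derivative $G^{(1,0)}$ of the covariance. Their Theorem 1 gives uniform rates for these estimates. Their Theorems 2 and 3, on eigenfunctions and individual curves, are consequences.

The difficulty comes from the signed kernels that LM use to obtain a bias of order $h^4$. With these kernels, the limiting moment matrix of the covariance fit has a row of zeros, so the usual argument by matrix inversion (Fan and Gijbels 1996) is not available. LM write the estimate as a ratio of polynomials with 23 and 17 terms and track thirteen kernel averages through this ratio.

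Later work has improved the stochastic terms. Müller and Yao (2010) obtained $L^2$ rates with bias $h^2$. Almost sure uniform rates were given by Li and Hsing (2010) and Zhang and Wang (2016) for local linear fits, and by Dai et al. (2018) and Mohammadi et al. (2021) for derivatives. These uniform results concern nonnegative kernels, for which the singularity does not arise. We know of no other proof for the kernels of LM.

We work with the residual $R=f_2\cdot(G-P)$, where $f_2$ is the design density and $P$ is the local polynomial. One Taylor expansion turns the four normal equations into the statements that $R$, $R_t$, $R_{tt}$ and $R_{sss}$ nearly vanish at the point of estimation. These statements are triangular in the coefficients of $P$, which are therefore bounded. The estimation error is $-(R/f_2)_t$, so the first two statements give the rate.

Several ingredients are known. Reading a bias off Taylor-expanded local estimating equations is an idea used by Hjort and Jones (1996) in density estimation. The link between local least squares and higher order kernels appears in Müller (1987). The Fourier bound in Lemma 1 is the device of Parzen (1962), which Yao et al. (2005) adapted to sparse functional data. The passage to eigenfunctions is standard perturbation theory (Bosq 2000; Li and Hsing 2010; Holzmann and Wilk 2026). We prove the versions that we need.

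The theorem of LM cannot be proved exactly as printed, because it fails at the endpoints of the sampling interval and for some kernels that its hypotheses admit. The original calculation tacitly excludes both cases, and we exclude them explicitly. Section 2 describes the estimators and section 3 states the results. The counterexamples are in section 4, followed by a discussion in section 5. The appendix lists every difference from the printed hypotheses and contains the proofs.

## 2. DERIVATIVE ESTIMATES FOR SPARSE FUNCTIONAL DATA

### 2.1 Sampling Model

Let $X_1,\dots,X_n$ be independent copies of a process on a compact interval $\mathcal D$, with mean $\mu$ and covariance $G$. We observe
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N_i .$$
The times $T_{ij}$ are i.i.d. with density $f$ on $\mathcal D$, and the errors are i.i.d. with mean zero and variance $\sigma^2$. Curves, times, errors and counts are mutually independent. Write $Z_{ij}=Y_{ij}-\mu(T_{ij})$, $f_1=f$ and $f_2(t,s)=f(t)f(s)$. Unless stated otherwise, $\mathcal T$ is a fixed compact interval in the interior of $\mathcal D$.

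### 2.2 Local Fits and Their Normal Equations

The mean is smoothed in dimension $d=1$ and the covariance in dimension $d=2$. For $d=1$, sums run over all measurements, $\mathbf T=T_{ij}$ and $\tau_1=EN_1$. For $d=2$, they run over all within-subject pairs $j\ne l$, with $\mathbf T=(T_{ij},T_{il})$ and $\tau_2=E\{N_1(N_1-1)\}$. For a function $q$ on $\mathbb R^d$, a bandwidth $h$, and a variable $W$ attached to each measurement or pair, put
$$A_q[W](x)=\frac1{n\tau_dh^d}\sum q\Big(\frac{\mathbf T-x}{h}\Big)W .$$
The two derivative fits of LM are as follows.

* For $d=1$ and $x=t$, the response is $V=Y_{ij}$, the kernel is $\kappa=\kappa_1$ and $h=h_{\mu,1}$. The monomials are $p=1,u,u^2$, and
$$P_\alpha(y)=\alpha_0+\alpha_1(y-t)+\alpha_2(y-t)^2 .$$
* For $d=2$ and $x=(t,s)$, the response is $V=\{Y_{ij}-\hat\mu(T_{ij})\}\{Y_{il}-\hat\mu(T_{il})\}$, the kernel is $\kappa=\kappa_2$ and $h=h_{G,1}$. The monomials are $p=1,u,u^2,v$, and
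$$P_\alpha(y)=\alpha_0+\alpha_1(y_1-t)+\alpha_2(y_1-t)^2+\alpha_3(y_2-s).$$

Here $\hat\mu$ is the local linear estimate of $\mu$, with kernel $\kappa_0$ and bandwidth $h_{\mu,0}$. In both fits $\hat\alpha$ solves the normal equations
$$\Psi_p(\alpha):=A_{p\kappa}[V-P_\alpha(\mathbf T)](x)=0\quad\text{for each monomial }p,\tag{1}$$
and $\hat\mu'(t)$ or $\hat G^{(1,0)}(t,s)$ is $\hat\alpha_1$. With a signed kernel, $\hat\alpha$ is a stationary point of the weighted sum of squares. It is the solution that LM display in their equation (19).

### 2.3 Eigenfunctions and Trajectories

Let $\hat G$ be the intercept of the covariance fit with monomials $1,u,v$, kernel $\kappa_G$ and bandwidth $h_{G,0}$. Let $(\lambda_k,\phi_k)$ and $(\hat\lambda_k,\hat\phi_k)$ be the eigenvalues, in decreasing order, and orthonormal eigenfunctions of $G$ and $\hat G$ on $L^2(\mathcal T)$. Choose signs so that $\int\hat\phi_k\phi_k\ge0$, and define
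$$\hat\phi_k'(t)=\hat\lambda_k^{-1}\int_{\mathcal T}\hat G^{(1,0)}(t,s)\hat\phi_k(s)\,ds .$$

For subject $i$, let $\mathbf Y_i$ collect the measurements taken in $\mathcal T$. Let $\boldsymbol\mu_i$ and $\boldsymbol\Sigma_i$ have the corresponding entries $\mu(T_{ij})$ and $G(T_{ij},T_{il})+\sigma^21_{\{j=l\}}$. With $\beta=\boldsymbol\Sigma_i^{-1}(\mathbf Y_i-\boldsymbol\mu_i)$, the predicted derivative is
$$\widetilde X_i'(t)=\mu'(t)+\sum_j\beta_j\sum_{k=1}^\infty\lambda_k\phi_k'(t)\phi_k(T_{ij}).\tag{2}$$
Its estimate $\hat X'_{i,K}$ keeps the terms $k\le K$ and substitutes $\hat\mu,\hat\mu',\hat G,\hat\lambda_k,\hat\phi_k,\hat\phi_k'$ and an estimate $\hat\sigma^2$.

## 3. ASYMPTOTIC CONSISTENCY

The sampling and bandwidth conditions are those of LM; boundedness of the counts is part of the model in their section 2.1.

(A1) The $N_i$ are i.i.d., positive and bounded, $P(N_1>1)>0$, and $EZ_{11}^4<\infty$.

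(A2) $h_{\mu,0}\to0$, $nh_{\mu,0}^4\to\infty$, $nh_{\mu,0}^6=O(1)$, and $h_{G,0}\to0$, $nh_{G,0}^6\to\infty$, $nh_{G,0}^8=O(1)$.

(A3) $h_{\mu,1}\to0$, $nh_{\mu,1}^8\to\infty$, and $h_{G,1}\to0$, $nh_{G,1}^{10}\to\infty$.

Appendix A.1 gives the smoothness and kernel conditions (C1)–(C4), and the conditions (C5) and (C6) used for eigenfunctions and prediction. The main result is the following.

**Theorem 1.** *Let $\mathcal T$ be interior to $\mathcal D$, and assume (A1)–(A3) and (C1)–(C4). With probability tending to one, the equations (1) have a unique solution for every $x\in\mathcal T^d$. Moreover,*
$$\sup_{t\in\mathcal T}|\hat\mu'(t)-\mu'(t)|=O_p\Big(\frac1{\sqrt n\,h_{\mu,1}^2}+h_{\mu,1}^4\Big),\tag{3}$$
$$\sup_{t,s\in\mathcal T}|\hat G^{(1,0)}(t,s)-G^{(1,0)}(t,s)|=O_p\Big(\frac1{\sqrt n\,h_{G,1}^3}+h_{G,1}^4\Big).\tag{4}$$

The other two results of LM follow in the same setting.

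**Theorem 2.** *Under the conditions of Theorem 1 and (C5), if $\lambda_k$ is a simple eigenvalue, then*
$$\sup_{t\in\mathcal T}|\hat\phi_k'(t)-\phi_k'(t)|=O_p\Big(\frac1{\sqrt n\,h_{G,0}^2}+\frac1{\sqrt n\,h_{G,1}^3}+h_{G,1}^4\Big).$$

**Theorem 3.** *Under the conditions of Theorem 1, (C5) and (C6), for each fixed $i$ and $\epsilon>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{t\in\mathcal T}|\hat X_{i,K}'(t)-\widetilde X_i'(t)|>\epsilon\Big\}=0 .$$
*This also holds with $\mathcal T=\mathcal D$ if, in place of (C2) and (C3), $\kappa_1$ and $\kappa_2$ are probability densities that are positive at the origin and regular in the sense of Appendix A.1.*

Theorem 3 allows multiple eigenvalues and does not require Gaussian data.

## 4. TWO COUNTEREXAMPLES

Let $\varphi$ be the standard normal density, and put
$$\kappa^*(u)=\tfrac14(5-u^2)\varphi(u),\qquad \bar\kappa(v)=\tfrac12(3-v^2)\varphi(v).$$
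The kernels that LM give as examples are $\kappa_1=\kappa^*$ and $\kappa_2(u,v)=\kappa^*(u)\bar\kappa(v)$. Both are covered by Theorem 1. The kernel $\varphi(u)\bar\kappa(v)$ satisfies their condition (B3), but not our (C3).

Take $\mathcal D=[0,1]$, $N_i=2$, $f(t)=e^t/(e-1)$ and $X(t)=(1+\xi)t^3$, where $\xi$ and the errors are standard normal. Then $\mu(t)=t^3$ and $G(t,s)=t^3s^3$. The joint densities of times and measurements are smooth with Gaussian tails, so this model satisfies (A1), (C1) and condition (B1) of LM.

**Proposition 1.** *In this model, under (A2), (A3) and (C4), the following limits hold in probability.*

*(a) If $\kappa_1=\kappa^*$, then $h_{\mu,1}^{-2}\{\hat\mu'(0)-\mu'(0)\}\to-6/(\pi-2)$.*

*(b) If $\kappa_2(u,v)=\varphi(u)\bar\kappa(v)$ and $0<t,s<1$, then $h_{G,1}^{-2}\{\hat G^{(1,0)}(t,s)-G^{(1,0)}(t,s)\}\to3s^3$.*

Under (A3), the rates in (3) and (4) are $o(h^2)$. Thus Theorem 1 does not extend to $\mathcal T=\mathcal D$, nor to all kernels satisfying (B3).

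## 5. CONCLUSIONS AND DISCUSSION

The proof explains two hypotheses of LM that otherwise look technical. The equation for the monomial $v$ measures the derivative $R_{sss}$, in which $\alpha_3$ has coefficient $-3\,\partial_s^2f_2$. This is why the design density must have nonzero curvature. The noise in that equation is of order $(nh_{G,1}^{10})^{-1/2}$, which accounts for the exponent in (A3).

The proof also repairs one step of the original. LM bound the effect of estimating the mean by $O_p(n^{-1/2}h_{\mu,0}^{-1})$, which need not be within the rate (4). For $h_{\mu,0}=n^{-2/9}$ and $h_{G,1}=n^{-1/14}$, it is $n^{-5/18}$, against a claimed $n^{-2/7}$. Lemma 2 gives a sufficient bound for all admissible bandwidths.

## APPENDIX

### A.1 Assumptions

Call a continuous kernel $\kappa$ on $\mathbb R^d$ *regular* if $\kappa(-w)=\kappa(w)$, $\int\kappa=1$, $\int(1+|w|^6)|\kappa|<\infty$, and $p\kappa$ has an integrable Fourier transform for every monomial $p$ of degree at most two.

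(C1) $f,\mu\in C^5(\mathcal D)$ and $G\in C^5(\mathcal D^2)$. Also $f>0$ on $\mathcal D$ and $\partial_s^2f_2\ne0$ on $\mathcal T^2$.

(C2) $\kappa_1$ is regular, $\int u^2\kappa_1\ne0$ and $\int u^4\kappa_1=0$.

(C3) $\kappa_2$ is regular. Its moments $m_{ab}=\iint u^av^b\kappa_2$ with $0<a+b\le5$ vanish, except for $\gamma=m_{20}\ne0$ and $\eta=m_{04}\ne0$.

(C4) $\kappa_0$ is regular, and $s_r(a)=\int_{-a}^\infty u^r\kappa_0$ satisfies $s_0(a)s_2(a)\ne s_1(a)^2$ for $0\le a\le\infty$.

For Theorems 2 and 3 we add the following.

(C5) All $\lambda_k$ are positive. The kernel $\kappa_G$ is a regular probability density, positive at the origin and symmetric in its two arguments.

(C6) $\sup_{t\in\mathcal T}\sum_k\lambda_k\phi_k'(t)^2<\infty$, and $\hat\sigma^2\to\sigma^2>0$ in probability.

Apart from the restriction to the interior, these conditions differ from the printed ones as follows.

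*Smoothness.* LM assume five derivatives of the joint densities of times and measurements, and use them through the integrals $f\mu$ and $f_2G$. We assume the smoothness of $\mu$ and $G$ directly.

*Kernel moments.* Condition (C2) has the moments of their (B2). Their (B3) lists moments only up to order two. However, their Scheme 2 treats $u\kappa_2$ as a kernel of order $((1,0),5)$, and their proof divides by $m_{04}$. These requirements give the remaining moment conditions in (C3).

*Regularity of kernels.* LM state the Fourier condition for the kernels and also use it for monomial multiples of them. Their example kernels are regular. For compactly supported kernels the condition passes to $p\kappa$ automatically, since $p$ agrees on the support with a smooth compactly supported function.

*Preliminary fits.* LM formulate (B2) and (B3) for the derivative fits and take the ordinary principal component analysis from Yao et al. (2005), where consistency of their $\hat\sigma^2$ is proved. Conditions (C4)–(C6) spell out what we use of these preliminary estimates. By the Cauchy–Schwarz inequality, (C4) holds for every regular probability density. It also holds for $\kappa^*$. With $\Phi$ the normal distribution function,
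$$s_0=\Phi(a)+\tfrac14a\varphi(a),\quad s_1=\tfrac14(3-a^2)\varphi(a),\quad s_2=\tfrac12\Phi(a)+\tfrac14(a^3-2a)\varphi(a),$$
and $\Phi(a)\ge\frac12+a\varphi(a)$ gives $s_0s_2\ge1/8>9/(32\pi)\ge s_1^2$.

### A.2 Proofs

For a fit in dimension $d$ with bandwidth $h$, write $\delta=1/(\sqrt n\,h^d)$. Let $\|W\|_2=(E|W|^2)^{1/2}$. The first two lemmas contain all the probability needed for Theorem 1.

**Lemma 1.** *Let $q$ be continuous and integrable, with an integrable Fourier transform. Let $W$ be a complex function of a measurement or pair, possibly depending on $n$. Under (A1),*
$$\big\|\sup_x|A_q[W](x)-EA_q[W](x)|\big\|_2\le C\delta\|W\|_2,$$
*where $C$ depends only on $q$ and the law of $N_1$.*

*Proof.* Fourier inversion, $q(w)=\int e^{\mathrm i\omega\cdot w}\hat q(\omega)\,d\omega$, gives
$$A_q[W](x)-EA_q[W](x)=\int e^{-\mathrm i\omega\cdot x/h}\,\zeta(\omega)\,\hat q(\omega)\,d\omega,\tag{5}$$
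where $\zeta(\omega)$ is $(n\tau_dh^d)^{-1}\sum e^{\mathrm i\omega\cdot\mathbf T/h}W$ minus its mean. The $n$ subjects are independent and each contributes a bounded number of terms, so $\|\zeta(\omega)\|_2\le C\delta\|W\|_2$. The supremum of the absolute value of (5) is at most $\int|\zeta||\hat q|$, and Minkowski's inequality finishes the proof. ∎

**Lemma 2.** *Assume (A1), (A2), (C1) and (C4). Then $\sup_{\mathcal D}|\hat\mu-\mu|=o_p(1)$. Moreover, for $d=2$, $q$ as in Lemma 1 and any bandwidth sequence $h$,*
$$\sup_x\big|A_q[V-Z_{ij}Z_{il}](x)\big|=O_p(\delta).$$

*Proof.* Put $D=\hat\mu-\mu$, $h_0=h_{\mu,0}$ and $\delta_0=1/(\sqrt n\,h_0)$. By (A2), $h_0^2=O(\delta_0)$ and $\delta_0^2=o(n^{-1/2})$. With bandwidth $h_0$,
$$\hat\mu=\frac{S_2U_0-S_1U_1}{S_0S_2-S_1^2},\qquad S_r=A_{u^r\kappa_0}[1],\quad U_r=A_{u^r\kappa_0}[Y_{ij}].$$

Evaluate this ratio at the expectations of the five averages. Its denominator at $y$ is then $f(y)^2(s_0s_2-s_1^2)(a)+o(1)$, uniformly, where $a=\operatorname{dist}(y,\partial\mathcal D)/h_0$. By (C4) and compactness of $[0,\infty]$, this is bounded away from zero. The ratio itself is $\mu+O(h_0^2)$, because $EU_r=\mu\,ES_r+h_0\mu'\,ES_{r+1}+O(h_0^2)$.

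Linearizing the ratio at these expectations and using Lemma 1 and (5), we obtain, uniformly on $\mathcal D$,
$$D=D_0+D_1+O_p(\delta_0^2),\qquad D_1(y)=\sum_{r=1}^5\int g_{r,\omega}(y)\,\zeta_r(\omega)\,\hat q_r(\omega)\,d\omega .$$
Here $D_0=O(h_0^2)$ is nonrandom, the functions $g_{r,\omega}$ are nonrandom and uniformly bounded, the $\hat q_r$ are integrable, and $\|\zeta_r(\omega)\|_2\le C\delta_0$. In particular, $\sup|D|=O_p(\delta_0)$.

Now
$$V-Z_{ij}Z_{il}=D(T_{ij})D(T_{il})-Z_{ij}D(T_{il})-Z_{il}D(T_{ij}).$$
Since $q$ is bounded, the first product and the remainder $O_p(\delta_0^2)$ in $D$ contribute $O_p(\delta_0^2/h^2)=o_p(\delta)$.

For the rest, put $\Gamma(g)=\sup_x|A_q[Z_{ij}\,g(T_{il})](x)|$. As $E(Z_{ij}\mid\mathbf T)=0$, Lemma 1 gives $\|\Gamma(g)\|_2\le C\delta\sup|g|$ for nonrandom $g$. Hence $\Gamma(D_0)=O_p(\delta)$, and by the Cauchy–Schwarz inequality,
$$E\,\Gamma(D_1)\le\sum_{r=1}^5\int\|\Gamma(g_{r,\omega})\|_2\,\|\zeta_r(\omega)\|_2\,|\hat q_r(\omega)|\,d\omega\le C\delta\delta_0 .$$
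The term $Z_{il}D(T_{ij})$ is bounded in the same way. ∎

If $q$ has compact support, $h\to0$ and $x\in\mathcal T^2$, only times near $\mathcal T$ enter this argument, and (C4) is needed only at $a=\infty$. For compactly supported $\kappa_2$, Theorem 1 therefore also allows any $\kappa_0$ satisfying (C2).

**Proof of Theorem 1.** Let $\theta=\mu$ if $d=1$ and $\theta=G$ if $d=2$. For given $x$ and $\alpha$, put $\rho=1+|\alpha|$ and
$$R(y)=f_d(y)\{\theta(y)-P_\alpha(y)\},$$
with $R=0$ outside $\mathcal D^d$. All error terms below are uniform in $x$ and $\alpha$.

*Step 1: replace sums by integrals.* The polynomial $P_\alpha(\mathbf T)$ is a combination of fixed monomials in $\mathbf T$ with coefficients $O(\rho)$. Apply Lemma 1 to these monomials and to $Y_{ij}$ or $Z_{ij}Z_{il}$, which are square integrable with conditional mean $\theta(\mathbf T)$. Together with Lemma 2, this gives
$$\Psi_p(\alpha)=\int p(w)\kappa(w)R(x+hw)\,dw+\rho\,O_p(\delta),\qquad x\in\mathcal D^d.\tag{6}$$
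Only regularity of $\kappa$ has been used so far.

*Step 2: expand the residual.* Let $d=2$ and $x\in\mathcal T^2$. For $r=4,5$, the difference between $R(x+z)$ and its Taylor polynomial of degree $r-1$ at $x$ is at most $C\rho|z|^r$. When $x+z\in\mathcal D^2$, this is Taylor's theorem. Otherwise it holds because $|z|$ is bounded below.

Use $r=4$ for $p=1,u^2$ and $r=5$ for $p=u,v$. By (C3), only the following terms survive, where subscripts on $R$ denote partial derivatives at $x$:
$$\begin{aligned}
\Psi_{u^2}&=\gamma R+\rho\,O_p(h^4+\delta),\\
\Psi_u&=\gamma hR_t+\rho\,O_p(h^5+\delta),\\
\Psi_1&=R+\tfrac12\gamma h^2R_{tt}+\rho\,O_p(h^4+\delta),\\
\Psi_v&=\tfrac16\eta h^3R_{sss}+\rho\,O_p(h^5+\delta).
\end{aligned}\tag{7}$$

*Step 3: the solution is bounded.* By (A3), $\delta/h^3=(nh^{10})^{-1/2}\to0$. Eliminate $R$ from the third line of (7) using the first, and divide each line by its leading coefficient. The normal equations take the equivalent form
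$$(R,R_t,R_{tt},R_{sss})^T=\rho\,o_p(1),\tag{8}$$
in which both sides are affine in $\alpha$. By the product rule, the left side is $b-L\alpha$, where $b$ is bounded and
$$L=\begin{pmatrix}f_2&0&0&0\\ \partial_tf_2&f_2&0&0\\ \partial_t^2f_2&2\partial_tf_2&2f_2&0\\ \partial_s^3f_2&0&0&3\partial_s^2f_2\end{pmatrix}.$$
Thus (8) reads $\{L+o_p(1)\}\alpha=b+o_p(1)$. By (C1), the triangular matrix $L$ has a bounded inverse on $\mathcal T^2$. With probability tending to one the solution therefore exists and is unique for all $x$, and $\sup_x|\hat\alpha|=O_p(1)$.

*Step 4: the rate.* At $\alpha=\hat\alpha$, the first two lines of (7) now give $R=O_p(h^4+\delta)$ and $R_t=O_p(h^4+\delta/h)$. Therefore
$$G^{(1,0)}(x)-\hat\alpha_1=\Big(\frac R{f_2}\Big)_t=\frac{R_t}{f_2}-\frac{R\,\partial_tf_2}{f_2^2}=O_p(h^4+\delta/h),$$
which is (4).

For (3), take $d=1$ and $\gamma=\int u^2\kappa_1$. Delete the last line of (7) and the last row and column of $L$, and replace $f_2$ and $G$ by $f$ and $\mu$. Since $\delta/h^3=(nh^8)^{-1/2}\to0$, Steps 2–4 apply unchanged. ∎

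For the remaining results we need the familiar case of a nonsingular moment matrix.

**Lemma 3.** *Assume (A1), (A2), (C1) and (C4). Consider a fit from section 2 with a regular kernel $\kappa$ and vector of monomials $\mathbf p$. Let $H=\operatorname{diag}(h^{\deg p})$, and suppose that $h\to0$ and $\delta H^{-1}\to0$. Let $P_{\alpha^*}$ be the first order Taylor polynomial of $\theta$ at $x$. On any set of $x$ where*
$$M(x)=\int\mathbf p(w)\mathbf p(w)^T\kappa(w)f_d(x+hw)\,dw$$
*has a uniformly bounded inverse, $\hat\alpha=O_p(1)$ and $H(\hat\alpha-\alpha^*)=O_p(h^2+\delta)$ uniformly. If $\kappa\ge0$ and $\kappa(0)>0$, this holds on all of $\mathcal D^d$.*

*Proof.* By (6), the normal equations read $MH(\alpha-\alpha^*)=O(h^2)+\rho\,O_p(\delta)$. Multiplying by $H^{-1}M^{-1}$ gives $\{I+o_p(1)\}\alpha=O_p(1)$. Hence $\hat\alpha=O_p(1)$, and substitution gives the rate.

If $\kappa\ge0$ and $\kappa(0)>0$, then $M(x)\ge c\int_Q\mathbf p\mathbf p^T$ for small $h$. Here $c>0$ is fixed and $Q$ is one of the $2^d$ cubes of a fixed small size with a corner at the origin. Each of these matrices is positive definite. ∎

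**Proof of Theorem 2.** By Lemma 3 and (A2),
$$\Delta:=\sup_{\mathcal T^2}|\hat G-G|=O_p(n^{-1/2}h_{G,0}^{-2}).$$
The integral operators $\hat{\mathbf G}$ and $\mathbf G$ are self-adjoint and differ in norm by at most $|\mathcal T|\Delta$. The min–max principle gives $|\hat\lambda_k-\lambda_k|\le|\mathcal T|\Delta$, and hence $\|(\mathbf G-\lambda_k)\hat\phi_k\|_{L^2}\le2|\mathcal T|\Delta$. As $\lambda_k>0$ is isolated in the spectrum, $\hat\phi_k$ is within $O(\Delta)$ of its projection on the eigenspace of $\lambda_k$.

Fix $K$ and, for small $\Delta$, apply Gram–Schmidt to the first $K$ projections. This yields orthonormal functions $\psi_1,\dots,\psi_K$, possibly random, with
$$\mathbf G\psi_k=\lambda_k\psi_k,\qquad\|\hat\phi_k-\psi_k\|_{L^2}=O(\Delta).$$
For $\nu=0,1$, compare
$$\hat\phi_k^{(\nu)}(t)=\hat\lambda_k^{-1}\int_{\mathcal T}\hat G^{(\nu,0)}(t,s)\hat\phi_k(s)\,ds,\qquad
\psi_k^{(\nu)}(t)=\lambda_k^{-1}\int_{\mathcal T}G^{(\nu,0)}(t,s)\psi_k(s)\,ds .$$
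The Cauchy–Schwarz inequality gives, for $k\le K$ and with probability tending to one,
$$\sup_{\mathcal T}|\hat\phi_k^{(\nu)}-\psi_k^{(\nu)}|\le C_K\Big(\Delta+\sup_{\mathcal T^2}|\hat G^{(\nu,0)}-G^{(\nu,0)}|\Big).\tag{9}$$
If $\lambda_k$ is simple, then $\psi_k=\phi_k$, and (4) completes the proof. ∎

**Proof of Theorem 3.** The estimates $\hat\mu$ and $\hat G$ are uniformly consistent by Lemmas 2 and 3. So are $\hat\mu'$ and $\hat G^{(1,0)}$, by Theorem 1 in the first setting and by Lemma 3 in the second. Since $\boldsymbol\Sigma_i\ge\sigma^2I$, the estimate of $\beta$ is consistent. For fixed $K$, (9) therefore gives, uniformly in $t$,
$$\hat X_{i,K}'(t)=\mu'(t)+\sum_j\beta_j\sum_{k\le K}\lambda_k\psi_k'(t)\psi_k(T_{ij})+o_p(1).$$

Extend $\psi_1,\dots,\psi_K$ to orthonormal eigenfunctions for all the $\lambda_k$. A sum over a whole eigenspace does not depend on the choice of its orthonormal basis, so (2) may be written with the $\psi_k$. By the Cauchy–Schwarz inequality and (C6),
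$$\sup_{\mathcal T}|\hat X_{i,K}'-\widetilde X_i'|\le C\sum_j|\beta_j|\Big\{\sum_{k:\,\lambda_k\le\lambda_K}\lambda_k\phi_k(T_{ij})^2\Big\}^{1/2}+o_p(1).$$
The first term does not depend on $n$. It tends to zero almost surely as $K\to\infty$, because each eigenvalue has finite multiplicity and $\sum_k\lambda_k\phi_k(y)^2=G(y,y)$ by Mercer's theorem. ∎

**Proof of Proposition 1.** In both parts, $\delta=o(h^3)$ by (A3).

(a) With $c=(2\pi)^{-1/2}$, the values of $4\int_0^\infty u^r\kappa^*$ for $r=0,\dots,5$ are $2,\,3c,\,1,\,2c,\,0,\,-8c$. Thus $4M(0)/f(0)$ tends to the matrix in the system
$$\begin{pmatrix}2&3c&1\\3c&1&2c\\1&2c&0\end{pmatrix}\begin{pmatrix}z_0\\z_1\\z_2\end{pmatrix}=\begin{pmatrix}2c\\0\\-8c\end{pmatrix}.$$
Its determinant is $4c^2-1\ne0$, so $\hat\alpha=O_p(1)$ by Lemma 3. Since $\mu(hu)=h^3u^3$, dividing (6) by $h^3$ shows that $h^{-3}H\hat\alpha$ tends in probability to the solution $z$. Hence $\hat\alpha_1/h^2\to z_1=-12c^2/(1-4c^2)=-6/(\pi-2)$.

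(b) The nonzero moments of orders one to five are now $m_{20}=1$, $m_{40}=3$ and $m_{04}=-3$. The last two lines of (7) are unchanged, and the first two become
$$\Psi_{u^2}=R+\tfrac32h^2R_{tt}+\rho\,O_p(h^4+\delta),\qquad
\Psi_u=hR_t+\tfrac12h^3R_{ttt}+\rho\,O_p(h^5+\delta).$$
Since $R_{ttt}=O(\rho)$, elimination again gives (8), so $\hat\alpha=O_p(1)$. At $\hat\alpha$, the equations for $1$ and $u^2$ give $R=o_p(h^2)$ and $R_{tt}=o_p(1)$. The equation for $u$ gives $R_t=-\frac12h^2R_{ttt}+o_p(h^2)$.

As $P_{\hat\alpha}$ is quadratic, $G^{(3,0)}=(R/f_2)_{ttt}=R_{ttt}/f_2+o_p(1)$. Therefore
$$\hat\alpha_1-G^{(1,0)}=-(R/f_2)_t=\tfrac12h^2G^{(3,0)}+o_p(h^2)=3s^3h^2+o_p(h^2).\qquad∎$$
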